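# Randomized Strategies Resilient to Delay: From Almost Sure Winning to Delay Games and Back

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fränzle, Winter, and Zimmermann proved that sure winning in games under delayed control is interreducible with winning in delay games, and that their translation fails for almost sure winning. We give new translations, in both directions, that work for almost sure winning and preserve the delay approximately, up to a known scaling. They apply to arbitrary strategies for reachability, Büchi, and co-Büchi conditions. For general parity conditions they apply to bounded strategies, whose nonzero probabilities stay away from zero. In all these cases, deciding whether controller wins almost surely under every delay is ExpTime-complete, and an exponential delay is decisive. For LTL conditions and bounded strategies, the problem is 3ExpTime-complete. For parity conditions and arbitrary strategies, it is undecidable.

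## 1 Introduction

In reactive synthesis, a controller is obtained as a winning strategy in an infinite game against its environment. When observations travel over a network, the controller has to act on outdated information. Randomization is a common remedy. For example, a station that learns of collisions late can still get its message through by retransmitting at random times. As the latency may be unknown at design time, one would like to know whether a suitable randomized controller exists for every latency.

**Games under Delayed Control.** Chen et al. [7] introduced graph games in which controller sees the play with a fixed delay. Fränzle, Winter, and Zimmermann [11] studied whether she wins *surely* under every delay. They proved this problem PSpace-complete for safety, ExpTime-complete for parity, and 3ExpTime-complete for LTL conditions. They also gave tight bounds on *decisive* delays, for which winning implies winning under all delays. The journal version with Kröger [10] adds reachability conditions and games with prescribed winning probabilities.

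**Delay Games.** These results rest on the main theorem of [11]: controller corresponds to Player $I$ of a delay game, who must announce her moves ahead of time. Delay games go back to Hosch and Landweber [13] and were revisited by Holtmann, Kaiser, and Thomas [12]. Klein and Zimmermann determined their complexity and the lookahead they require [14, 15]. Zimmermann approximated the minimal lookahead within a factor of two [19].

For *almost sure* winning, the translation of [11] is incorrect: a coin toss is useless once its result has been announced. Results on partial observation [4] handle finite-memory strategies under one fixed delay. To our knowledge, no algorithm for almost sure winning under every delay, and no bound on decisive delays, has been published, even for reachability conditions.

**Our Contributions.** We extend the interreducibility to almost sure winning. The extension covers arbitrary strategies if the parity condition has colors in $\{0,1,2\}$, and bounded strategies otherwise. Finite-state strategies are bounded.

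For each $m\ge1$, we translate a game with $n$ states and colors at most $d$ into a delay game whose automaton has $n^{m+1}(d+1)$ states. The translation does not depend on the delay and preserves it up to a factor $1+1/m$ (Theorem 1). A converse translation preserves the delay up to a factor of two after a known scaling (Theorem 2). For almost sure winning under every delay, we obtain the following.

| Condition | Strategies | Complexity | Decisive delay |
|---|---|---|---|
| safety | arbitrary | PSpace-complete | exponential |
| reachability, Büchi, co-Büchi | arbitrary | ExpTime-complete | exponential |
| parity | bounded | ExpTime-complete | exponential |
| LTL | bounded | 3ExpTime-complete | triply exponential |
| parity with colors $1,2,3$ | arbitrary | undecidable | no computable bound |

The first row follows directly from [11]. All rows hold in the model of [11], where environment is fully informed and controller does not observe her own recent random choices. The first four also hold if she does observe them. The upper bounds in rows two to four even allow an arbitrary undelayed partial observation.

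We remove chance with a variant of the gadget of Chatterjee, Jurdziński, and Henzinger [5]. Under partial observation, this gadget produces a third, fully informed player who helps controller [4]. Our main step shows that, under delay, the helper needs only $m+1$ game states beyond what controller sees. Controller can therefore submit the helper's decisions in advance, as a table.

## 2 Preliminaries

### 2.1 Games under Delayed Control

A *game* $\mathcal G=(Q,q_0,A,B,\Delta,\Omega,o)$ has finite sets of states $Q$ and actions $A,B$, an initial state $q_0$, transitions $\Delta\colon Q\times A\times B\to Q$, and a coloring $\Omega\colon Q\to\{0,\dots,d\}$. We assume that $d$ is even and at most $n+1$, where $n=|Q|$. The *sensor* $o\colon Q\times A\times B\to Z$ takes values in a finite set.

In round $t$, controller (she) picks $a_t\in A$, and then environment (he) picks $b_t\in B$. This yields the state $q_{t+1}=\Delta(q_t,a_t,b_t)$ and the *reading* $z_t=o(q_t,a_t,b_t)$. Controller wins if the largest color seen infinitely often is even.

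Büchi games have colors $1,2$, and co-Büchi games have colors $0,1$. Reachability and safety games, respectively, are the special cases in which all states of the larger color are sinks. In an LTL game, a formula over state labels replaces $\Omega$.

Under *lag* $k$, controller's *view* in round $t$ consists of $z_0\cdots z_{t-1}$ and the pairs $(a_i,b_i)$ with $i<t-k$. A strategy maps views, including those that cannot occur, to distributions on $A$. Environment sees the whole history.

Controller wins *surely* if she has a pure strategy all of whose plays she wins. She wins *almost surely* if she has a strategy that wins with probability $1$ against every strategy of environment. Winning under some lag implies winning under all smaller lags. A lag is *decisive* if winning under it implies winning under every lag.

A strategy is *bounded* if its nonzero probabilities have a positive lower bound (see [3] for a related restriction in concurrent games). It is *finite-state* if its distributions are output by a deterministic finite automaton that reads the view as it grows. We call a strategy for $\mathcal G$ *tame* if it is bounded or if all colors of $\mathcal G$ lie in $\{0,1,2\}$.

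A game is *plain* if $|Z|=1$. Plain games under lag $k$ are the games of [11] under delay $2k$, after taking the product with the automaton for the winning condition. In [11], the first $k$ actions may be drawn jointly. This makes no difference, since fixing one word in the support preserves almost sure winning. A game has *recall* if $o(q,a,b)=a$. Recall does not help pure strategies.

A history is *possible* under a strategy if each of controller's actions in it has positive probability. Environment can make any possible history occur with positive probability.

**Remark 1.** Consider a game that is plain or has recall, and a strategy under lag $k$. A possible history $a_0b_0\cdots a_t$ remains possible if we change actions $b_i$ with $i\ge t-k$, because none of controller's views changes.

### 2.2 Delay Games

A plain game $\mathcal G$ is a deterministic parity automaton over $A\times B$. In the *delay game* $\Gamma_k(\mathcal G)$, Player $I$ first picks $a_0\cdots a_k$. Then Player $O$ and Player $I$ alternately pick $b_0,a_{k+1},b_1,a_{k+2},\dots$ Player $I$ wins if $\mathcal G$ accepts the outcome. Up to complementing the automaton, these are the usual parity delay games.

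**Proposition 1** ([11, Lemmas 1 and 2]). *Controller wins a plain game $\mathcal G$ surely under lag $k$ if and only if Player $I$ wins $\Gamma_k(\mathcal G)$.*

**Proposition 2** ([10, 14]). *For plain games, sure winning under every lag is PSpace-complete for safety and ExpTime-complete for reachability conditions. Both classes contain games with $O(n)$ states and actions that controller wins surely under lag $2^n-1$, but not under every lag.*

### 2.3 Stochastic Games

A *stochastic game* is a finite colored graph without dead ends whose vertices belong to controller, environment, or chance. Both players have full information, and chance picks successors uniformly. It is a *Markov decision process* (MDP) if at most one player has choices.

An *end component* of an MDP is a nonempty set of vertices that induces a strongly connected graph without dead ends and contains all successors of its chance vertices. It is even or odd according to its largest color.

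**Proposition 3** ([6, 8]).

1. *In a stochastic parity game, both players have pure memoryless strategies that are optimal from every vertex.*
2. *In an MDP, the vertices visited infinitely often almost surely form an end component. This remains true if the probabilities of chance edges depend on the history but have a positive lower bound.*
3. *The player of an MDP can stay in any end component and almost surely visit all its vertices infinitely often.*

The *attractor* of a set $T$ in an MDP is built from $T$ in layers. We add chance vertices with some successor in an earlier layer, and other vertices with all successors in earlier layers. Its complement induces an MDP whose end components are end components of the original one.

A *certificate* gives each chance vertex $v$ a *favorite* successor and an even *level* $e(v)\ge0$. The edge from $v$ to its favorite has *rank* $\max(\Omega(v),e(v)-1)$. The other edges from $v$ have rank $\max(\Omega(v),e(v))$. Edges from a player's vertex $v$ have rank $\Omega(v)$. The certificate is *valid* if the largest rank on every closed walk is even. The next lemma is a memoryless form of the reduction in [5].

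**Lemma 1.** *An MDP has a valid certificate if and only if it has no odd end component. If its colors are at most an even number $c$, then levels at most $c$ suffice.*

*Proof.* Fix a certificate and an end component $C$ with odd largest color $p$. Let $e$ be the largest level in $C$, or $0$ if $C$ has no chance vertex. If $e<p$, a closed walk in $C$ through color $p$ has largest rank $p$. If $e>p$, take the favorite at vertices of level $e$, and elsewhere follow a shortest path in $C$ to such a vertex. This closes a walk with largest rank $e-1$. In both cases the certificate is invalid.

For the converse, we use induction on the number of vertices and distinguish two cases.

- If the MDP is strongly connected, its largest color is even. Lower $c$ to this color, and let $T$ be the set of vertices of color $c$. Give the chance vertices of $T$ level $0$ and arbitrary favorites.
- Otherwise, let $T$ be a bottom strongly connected component, and certify it by induction.

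Let $U$ be the attractor of $T$, and certify its complement by induction. Give each chance vertex of $U\setminus T$ level $c$ and a favorite in an earlier layer.

All ranks are at most $c$. Closed walks that avoid $U$ are covered by induction. A closed walk that meets $T$ contains rank $c$ in the first case and stays within $T$ in the second. A closed walk that meets $U$ but not $T$ cannot descend through the layers forever. So it leaves some chance vertex of $U\setminus T$ by a non-favorite edge, which has rank $c$. ∎

## 3 From Almost Sure Winning to Delay Games and Back

### 3.1 Removing Randomization

Instead of an action, Player $I$ will announce the support of a distribution and a table of certificate entries. Player $O$ resolves the random choice.

**Transformation 1.** Fix a game $\mathcal G$, an order on $A$, and $m\ge1$. For nonempty $X\subseteq A$, let $[a]_X$ be $a$ if $a\in X$, and $\min X$ otherwise.

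The game $\mathcal G^m$ has states $(q,\vec p,c)\in Q\times Q^m\times\{0,\dots,d\}$, where $c$ is the color. It starts in $(q_0,(q_0,\dots,q_0),0)$. Controller's actions are the triples $(X,f,\beta)$ with

$$\emptyset\ne X\subseteq A,\qquad f\colon Q\times Q^m\to A\times\{0,2,\dots,d\},\qquad \beta\in\{0,1\}.$$

Environment's actions are the pairs $(a,b)\in A\times B$. Let $(a^*,e)=f(q,\vec p)$. The successor $(q',\vec p\,',c')$ is given by:

- $q'=\Delta(q,[a]_X,b)$;
- $\vec p\,'=\vec p$ if $\beta=0$, and $\vec p\,'=(p_2,\dots,p_m,q')$ if $\beta=1$;
- $c'=\max(\Omega(q),e-1)$ if $[a]_X=[a^*]_X$, and $c'=\max(\Omega(q),e)$ otherwise.

The reading is $o(q,[a]_X,b)$.

**Theorem 1.** *Let $k,m\ge1$. Each of the following statements implies the next.*

1. *Controller wins $\mathcal G$ almost surely under lag $k+\lceil k/m\rceil-1$ with a tame strategy.*
2. *Controller wins $\mathcal G^m$ surely under lag $k$. For plain $\mathcal G$, this says that Player $I$ wins $\Gamma_k(\mathcal G^m)$.*
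3. *Controller wins $\mathcal G$ almost surely under lag $k$ with a finite-state strategy.*

*In particular, the three statements are equivalent if $k\le m$.*

**Example 1.** In the counterexample of [11], both players place coins, and controller wins once hers differs from environment's previous one. In $\mathcal G^1$, Player $I$ always offers both sides of the coin. Her table assigns level $2$ to each state and names the differing side as the favorite. Player $O$ either accepts a favorite and enters the target, or produces color $2$ forever. So Player $I$ wins for every lookahead.

We prove Theorem 1 in three lemmas, beginning with the second implication.

**Lemma 2.** *Statement 2 implies Statement 3.*

*Proof.* For fixed $k$, winning is an $\omega$-regular property of the sequence of controller's actions, the readings, and the delayed actions of environment. By the Büchi–Landweber theorem [1], she has a pure finite-state winning strategy for $\mathcal G^m$.

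In $\mathcal G$, she runs this strategy, treating the pairs $(a_t,b_t)$ as environment's actions. They reach her with lag $k$, as required. When the strategy prescribes $(X,f,\beta)$, she draws uniformly from $X$.

This yields a finite MDP. Its chance vertices are the reachable combinations of a state $(q,\vec p,c)$, a memory state, and the action pairs not yet delivered. Chance picks $a\in X$, and then environment picks $b$. Both vertices of a round have color $\Omega(q)$.

The entry $f(q,\vec p)=(a^*,e)$ defines a certificate with favorite $[a^*]_X$ and level $e$. The largest rank in a round is exactly the color that $\mathcal G^m$ produces in that round. Every infinite path from the initial vertex is a winning play of $\mathcal G^m$, so the certificate is valid. By Lemma 1 and Proposition 3, controller wins almost surely. ∎

For the first implication, put $\ell=\lceil k/m\rceil$ and $K=k+\ell-1$. We let controller commit to her supports in batches of $\ell$ rounds. Such commitments resemble the prescriptions used in control with delayed sharing [17].

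A *plan of depth $j$* maps the words in $Z^{<j}$ to nonempty subsets of $A$. Its residual $P_z$, defined by $P_z(u)=P(zu)$, has depth $j-1$. The *plan game* is the following stochastic game, in which a vertex with state $q$ has color $\Omega(q)$.

- At $(q,P)$ with $P$ of depth $k$, controller extends $P$ to a plan of depth $k+\ell$.
- At $(q,P)$ with $P$ of depth in $\{k+1,\dots,k+\ell\}$, chance picks $a\in P(\varepsilon)$ and moves to $(q,P,a)$.
- At $(q,P,a)$, environment picks $b$ and moves to $(\Delta(q,a,b),P_{o(q,a,b)})$.

**Lemma 3.** *If a tame strategy $\sigma$ wins $\mathcal G$ almost surely under lag $K$, then a pure memoryless strategy wins the plan game almost surely from some vertex $(q_0,P_0)$ of depth $k$.*

*Proof.* Let $h$ be a history of complete rounds and let $u\in Z^{\le K}$. Together they determine controller's view after $|u|$ further rounds with readings $u$. Let $\sigma[h](u)$ be her distribution at this view.

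A possible history $h$ *covers* $(q,P)$, and also the vertices $(q,P,a)$, if it ends in $q$ and $P(u)\subseteq\operatorname{supp}\sigma[h](u)$ throughout the domain of $P$. Let $W$ be the set of covered vertices.

If $h$ covers a chance vertex $(q,P)$ and $a\in P(\varepsilon)$, then $hab$ covers the vertex reached by $a$ and $b$. A covered vertex of controller has a covered successor, obtained by using the supports of $\sigma[h]$. Hence $W$ induces a stochastic game in which only controller loses moves. The empty history covers a vertex $(q_0,P_0)$ of depth $k$.

Fix an optimal memoryless strategy $\tau$ of environment on $W$, and let $W_\tau$ be the resulting MDP. It suffices to show that each bottom strongly connected component of $W_\tau$ contains an even end component. Controller can then move at random until she reaches one of these, and so she wins almost surely against $\tau$. Thus all vertices of $W$ have value $1$, and Proposition 3 gives the required strategy.

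Suppose that a bottom component $D$ contains no even end component. We show how environment defeats $\sigma$.

He first steers towards a history that covers a vertex of controller in $D$. From then on, he maintains a *shadow play* in $D$ that is covered by the real history. At controller's vertices, he chooses a covered extension himself. At a chance vertex $(q,P)$, he uses controller's real action $a$ and answers according to $\tau$. If $a\notin P(\varepsilon)$, the shadow play *breaks*.

Call a new plan entry *full* if it is the entire support $\operatorname{supp}\sigma[h](u)$. No break can occur in a round whose entry is full. Environment begins by choosing full entries only. With positive probability, the shadow play survives its first $k$ rounds. We condition on this event and continue to a vertex of controller, where all entries are now full.

*Case 1: $\sigma$ is bounded.* Environment keeps choosing full entries. The shadow play never breaks, and the probabilities of its chance edges are bounded below. Almost surely, the vertices it visits infinitely often form an end component in $D$. This component is odd, a contradiction.

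*Case 2: the colors lie in $\{0,1,2\}$.* As $D$ is itself an end component, it does not contain color $2$. The attractor of color $1$ within $D$ is all of $D$, since its complement would otherwise contain an end component of color $0$. So chance can force a visit to color $1$ within $\rho=|D|$ rounds, whichever extensions are chosen.

Divide time into *epochs* of $L\ge k+\rho$ rounds, where $\ell$ divides $L$. Consider an epoch that starts after history $h$, and a parameter $\eta\in(0,1)$. Let $E$ be the set of numbers $\sigma[h'](u)(a)$, where $h'$ extends $h$ by fewer than $L$ rounds. Its size is at most a constant $J$ independent of $h$. Put

$$\theta_0=\frac1{|A|},\qquad \theta_{i+1}=\frac{\eta\,\theta_i^{\rho}}{\rho|A|}.$$

For some $i\le J$, the interval $[\theta_{i+1},\theta_i)$ is disjoint from $E$.

The entries for rounds $k,\dots,k+\rho-1$ of the epoch are chosen during the epoch. In these entries, environment keeps exactly the actions of probability at least $\theta_i$. Such an action exists because $\theta_i\le1/|A|$. All other entries are full.

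The epoch *succeeds* if it has no break and visits color $1$. Each omitted action has probability below $\theta_{i+1}$, so

$$\Pr[\text{break}]\le\rho|A|\theta_{i+1}=\eta\,\theta_i^\rho.$$

The epoch succeeds if, in these $\rho$ rounds, controller draws the actions that chance would use to force color $1$, followed by any retained actions. Hence

$$\Pr[\text{success}]\ge\theta_i^\rho\ge\theta_J^\rho.$$

In phase $j=1,2,\dots$, environment repeats epochs with $\eta=4^{-j}$ until a success or a break occurs. Each phase ends almost surely, since $\theta_J$ depends only on $j$. Summing $\Pr[\text{break}]\le4^{-j}\Pr[\text{success}]$ over its epochs shows that phase $j$ ends in a break with probability at most $4^{-j}$. So all phases succeed with probability at least $2/3$. In that event, the shadow play sees color $1$ infinitely often and never sees color $2$, a contradiction. ∎

Because the strategy in Lemma 3 is memoryless, the current plan depends on only a few states that controller has not yet seen.

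**Lemma 4.** *The conclusion of Lemma 3 implies Statement 2.*

*Proof.* Fix the memoryless strategy and keep the vertices reachable from $(q_0,P_0)$. The resulting MDP has no odd end component, since environment could otherwise reach it with positive probability and win there. Take a valid certificate with levels at most $d$.

In $\mathcal G^m$, controller simulates a path in this MDP, with chance resolved by $[a]_X$. Let $(q_t,P^t)$ be the chance vertex in round $t$. She plays $X=P^t(\varepsilon)$, and she sets $\beta=1$ exactly when $\ell$ divides $t+1$. Thus $\vec p$ lists the last $m$ states $q_{j\ell}$ with $j\ell\le t$, padded with $q_0$.

The entry $P^t(\varepsilon)$ either comes from $P_0$ or was chosen at a time $j\ell\le t-k$. So her view determines $X$.

The whole plan $P^t$ is determined by the readings and the states $q_{j\ell}$ with $j\ell\le t$. Her view determines those with $j\ell\le t-k$. Since $k\le m\ell$, there are at most $m$ others, and they all occur in $\vec p$. Hence the view and the pair $(q_t,\vec p)$ together determine the current chance vertex.

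Given her view, she lets $f(q,\vec p)$ be the favorite action and the level of the vertex determined by $(q,\vec p)$. Pairs that cannot occur with this view receive arbitrary values. The color produced in each round is then the largest rank in that round of the simulated path. The edges used infinitely often form a closed walk, so she wins every play. ∎

This proves Theorem 1.

**Remark 2.** The game $\mathcal G^m$ has exponentially many actions. For plain $\mathcal G$ and fixed $m$, a polynomial-time translation is obtained by letting controller spell out each action over $r=n^{m+1}+|A|+1$ rounds. She lists the values of $f$, then the membership bits of $X$, and then $\beta$. Malformed words lose. Environment names $(a,b)$ in the first of these rounds, and his other actions are ignored. The game stores a counter, $(a,b)$, the one relevant value of $f$, two membership bits, and $\min X$.

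Under lag $r(k+1)-1$, while spelling out action $t$, controller sees exactly environment's pairs with index below $t-k$. So she wins this game surely under lag $r(k+1)-1$ if and only if Statement 2 holds.

### 3.2 Playing in Blocks

For the converse translation and for games with sensors, we adapt the block abstractions of [12, 14, 19].

The *profile* $R_w$ of a word $w\in(A\times Z)^*$ is the set of triples $(p,c,q)$ with the following property: some path from $p$ to $q$ has the controller actions and readings listed in $w$, and $c$ is the largest color it enters ($0$ for the empty path). The profile of $w(a,z)$ depends only on $R_w$ and $(a,z)$, and we write it as $R_w\cdot(a,z)$. Put $R(p)=\{(c,q):(p,c,q)\in R\}$. There are at most $N=2^{n^2(d+1)}$ profiles.

The *block game* $\mathcal H(\mathcal G)$ has full information. Its positions are pairs $(S,R)$ of a set $S\subseteq\{0,\dots,d\}\times Q$ and a profile. A pair $(c,q)$ is *live* at $(S,R)$ if $(c,q)\in S$ and $R(q)\neq\emptyset$. The game starts at $(\{(0,q_0)\},R_\varepsilon)$.

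In a *step*, controller picks $a$. Environment then picks $z$ such that the new position $(S,R\cdot(a,z))$ has a live pair. After any step, controller may *close* the current block. At the current position $(S,R)$, environment then picks a live pair $(c,q)$, the color $c$ is output, and play continues at $(R(q),R_\varepsilon)$. Environment always has a legal move. Controller wins if she closes infinitely many blocks and the largest color output infinitely often is even.

**Lemma 5.** *Let $\ell\ge1$.*

1. *If controller wins $\mathcal G$ surely under lag $2\ell-1$, she wins $\mathcal H(\mathcal G)$ with blocks of exactly $\ell$ steps.*
2. *If she wins $\mathcal H(\mathcal G)$ with blocks of at least $\ell$ steps, she wins $\mathcal G$ surely under lag $\ell$.*
3. *If she wins $\mathcal H(\mathcal G)$ with blocks of exactly $N$ steps, she wins it with blocks of at least $\ell$ steps.*

*Proof.* (1) Let $(c_j,p_j)$ be the pair picked when block $j$ is closed. Then $p_0=q_0$, and for $j\ge1$ the triple $(p_{j-1},c_j,p_j)$ lies in the profile of block $j-1$. At that moment, controller fixes a path witnessing this triple.

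During block $j$, she thus has a history for blocks $0,\dots,j-2$ and all readings so far. Under lag $2\ell-1$, this determines her views, so she can follow her strategy for $\mathcal G$. The witnessing paths form a play consistent with that strategy. Its largest colors per block are $c_1,c_2,\dots$, so she wins.

(2) Controller passes the real readings to her block strategy. When it closes block $j$, at least $\ell$ rounds have passed since that block began. So she knows the state $q$ at its beginning and the largest color $c$ entered in block $j-1$, where $c=0$ if $j=0$. The real play witnesses that $(c,q)$ is live, and she uses this pair as environment's move. The outputs are again the largest colors per block.

(3) Consider the start of a block, at position $(S,R_\varepsilon)$. Let $T$ be the set of profiles with which the given strategy can close this block. Let $\operatorname{Pre}(Y)$ be the set of profiles from which controller can force the next profile into $Y$, with $S$ fixed.

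Let $Y_0$ be the least superset of $T$ with $\operatorname{Pre}(Y_0)\subseteq Y_0$, and put $Y_{i+1}=\operatorname{Pre}(Y_i)$. This sequence decreases, so it is constant from $Y_N$ on. The given strategy shows that $R_\varepsilon\in\operatorname{Pre}^N(T)\subseteq Y_N$. Hence $R_\varepsilon\in Y_\ell$.

Controller can therefore be in $Y_0$ after $\ell$ steps and then force a profile in $T$. There she closes the block. She continues as if she had played a block of the given strategy with the same profile. Environment has the same live pairs in both situations, so repeating this for every block wins. ∎

### 3.3 Making Randomization Useless

We now let controller write down a play of the block game. Waiting for the opponent and letting him point out errors are devices from the hardness proof in [14]. We add a bit that controller has to echo, which forces her blocks to be long.

**Transformation 2.** Let $\mathcal G$ be plain, so that readings can be omitted. Encode a position $(S,R)$ by its table of $r-1=(n+n^2)(d+1)$ membership bits. *Commands* act on positions as follows:

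- an action $a\in A$ yields $(S,R\cdot a)$;
- a pair $(c,q)$ yields $(R(q),R_\varepsilon)$;
- $\mathsf{close}_0$, $\mathsf{close}_1$, and $\mathsf{wait}$ change nothing.

Each bit of the result is a constant or a disjunction of bits of the old table.

In the plain game $\mathcal G^*$, controller writes *frames* of $r$ letters. A frame consists of a command followed by the table to which it applies. The rules are as follows.

1. The first table encodes the initial position. The commands form blocks, each consisting of a nonempty word over $A$, a closing command, any number of $\mathsf{wait}$ commands, and a pair.
2. In the first round of a block, environment picks a bit $g$. The closing command must be $\mathsf{close}_g$.
3. In the round of the closing command, environment picks a pair. If it is live according to the table in that frame, it must be controller's next pair command. Otherwise, the game enters a winning sink at the end of the frame, unless she has violated a rule by then.
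4. Once per play, in the first round of a frame, environment may name a bit position. The game computes that bit of the result while reading the table. The next table must agree with it.

A violation leads to a sink of color $1$, and the winning sink has color $2$. The state entered by a pair command $(c,q)$ has color $c+2$. All remaining states have color $1$.

If $\mathcal G$ is a reachability game, we instead let a legal pair command with $c=2$ lead to the winning sink, and give all other states color $1$. Then $\mathcal G^*$ is a reachability game too. In either case, $\mathcal G^*$ is computable in polynomial time.

**Theorem 2.** *Let $\mathcal G$ be plain and $\ell\ge2$. Each of the following statements implies the next.*

1. *Player $I$ wins $\Gamma_{2\ell-1}(\mathcal G)$.*
2. *Controller wins $\mathcal G^*$ surely under lag $r\ell-1$.*
3. *Controller wins $\mathcal G^*$ almost surely under lag $r\ell-1$, with arbitrary strategies and recall allowed.*
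4. *Player $I$ wins $\Gamma_\ell(\mathcal G)$.*

*Proof.* We show that Statements 2 and 3 both hold exactly when controller wins $\mathcal H(\mathcal G)$ with blocks of at least $\ell$ steps. Proposition 1 and Lemma 5 then finish the proof.

Suppose she has such a strategy. She follows it in $\mathcal G^*$ and writes correct tables. Each closing command comes at least $r\ell$ rounds after $g$ was picked, so she knows $g$. She then waits until she sees environment's pair. This wins surely.

Otherwise, by determinacy of finite parity games, environment has a strategy for $\mathcal H(\mathcal G)$ that wins whenever all closed blocks have at least $\ell$ steps. In the reachability case, it never allows the output $2$ while blocks are that long, because all later outputs would be $2$ as well. In $\mathcal G^*$, he follows this strategy, always picks $g=0$, and names no bit position. Fix any strategy of controller under lag $r\ell-1$.

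Suppose that, with positive probability, she writes a wrong bit in a table after the first, before a sink is reached. The preceding frame began at most $2r-1\le r\ell-1$ rounds earlier. By Remark 1, the history remains possible if environment names this bit position there. So she can be made to lose with positive probability.

Suppose next that, with positive probability, she closes a block of fewer than $\ell$ actions before a sink is reached. By Remark 1, that history is possible for both values of $g$. One of them makes her lose.

In the remaining case, almost surely she violates a rule, waits forever, or describes a play of $\mathcal H(\mathcal G)$ whose closed blocks have at least $\ell$ steps. She loses in each case. ∎

## 4 Results

We now study whether controller wins almost surely under every lag. Her strategy may depend on the lag.

**Safety.** If a strategy wins a safety game almost surely, then all its possible histories are safe. Picking one action from each support therefore yields a surely winning strategy. So, for plain games and games with recall, the PSpace-completeness and the exponential bounds of [11] carry over.

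**Reachability and Parity.** Recall that every strategy is tame in a reachability, Büchi, or co-Büchi game.

**Theorem 3.** *Consider almost sure winning with tame strategies.*

1. *For every game with $n$ states and colors at most $d$, with any sensor, the lag $2^{n^4(d+1)^3+2}$ is decisive.*
2. *Deciding whether controller wins a given game under every lag is ExpTime-complete.*
3. *For every $n>1$, there is a game of size polynomial in $n$ that she wins under lag $2^n$, but not under every lag.*

*The lower bounds hold for reachability, Büchi, and co-Büchi games, both plain and with recall.*

*Proof.* The game $\mathcal G^1$ has $n^2(d+1)$ states, so Lemma 5 applies to it with $N=2^{n^4(d+1)^3}$. By Theorem 1 and Lemma 5, each of the following statements implies the next.

- Controller wins $\mathcal G$ almost surely under lag $4N$ with a tame strategy.
- She wins $\mathcal G^1$ surely under lag $2N-1$.
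- She wins $\mathcal H(\mathcal G^1)$ with blocks of exactly $N$ steps.
- She wins $\mathcal G^1$ surely under every lag.
- For every lag, she wins $\mathcal G$ almost surely with a finite-state strategy.

The last statement implies the first, so all are equivalent. This proves Item 1. After adding a counter up to $N$, the third statement concerns a parity game of exponential size with $O(d)$ colors. It can be constructed and solved in exponential time.

By Theorem 2, controller wins a plain reachability game $\mathcal G$ surely under every lag if and only if she wins $\mathcal G^*$ almost surely under every lag. This holds with or without recall. Proposition 2 now gives hardness and, with $\ell=2^{n-1}$, Item 3. Finally, a reachability game is a Büchi game, and it becomes a co-Büchi game when its target is recolored with $0$. ∎

**Linear Temporal Logic.** The upper bounds follow by determinization. For the lower bounds, we need a version of the results of [15] in which randomization does not help controller and environment needs no lookahead. We give a direct construction.

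**Theorem 4.** *For LTL games and bounded strategies, deciding almost sure winning under every lag is 3ExpTime-complete. A triply exponential lag is decisive, and triply exponential lags are necessary in general. The upper bounds hold for any sensor. The lower bounds hold both for plain games and with recall.*

*Proof.* An LTL formula has an equivalent deterministic parity automaton with doubly exponentially many states and exponentially many colors. Taking the product with it does not change views or strategies. Theorem 3 gives the upper bounds.

For hardness, take an alternating Turing machine that halts on all branches and uses space $s=2^{2^n}$, with $n$ polynomial in the input length. Such machines characterize 3ExpTime [2]. We assume that each configuration has successors numbered $0$ and $1$, with halting configurations being their own successors. Configurations are words of length $s$ with end markers. Each inner symbol of a successor is determined by the successor's number and three adjacent symbols of the old configuration.

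*The game.* Its states only record the last pair of actions. Controller writes finitely many configurations, followed by $\#^\omega$. Each configuration has a header $0$, $1$, or $\mathsf{wait}$, declaring it a successor or a copy of the previous one. The first header is a dummy $0$.

A configuration is written as a list of *cells*. A cell consists of a symbol and an address of $2^n$ *digits*, most significant first. A digit consists of an $n$-bit index and a value bit. The winning condition has three parts.

**(F)** The word has this format, and the indices in each cell count from $0$ to $2^n-1$. Each configuration starts with the all-zero address and ends at its first all-one address. These two cells carry the end markers. The first configuration consists of the initial state and input followed by blanks, and the last one is accepting.

**(U)** Environment plays a bit at each header other than $\mathsf{wait}$. If the configuration following that header is universal, then the next such header, if any, equals this bit.

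**(C)** No claim of environment stands. He makes a claim by placing two marks, each exactly once. There are two kinds.

- An *address claim* marks digits with equal indices in adjacent cells of one configuration. It stands if they violate the increment rule: a bit flips exactly when all later bits of the first address are $1$.
- A *symbol claim* marks one cell in each of two consecutive configurations. Consider the three symbols starting at the first mark and the symbol of the cell after the second mark, all within the respective configurations. The claim stands if these contradict the header of the second configuration and controller does not refute it. To refute it, she later writes $?$ and an index on a second track, at most once per play. The two marked addresses must differ at that index.

These conditions have an LTL formula of polynomial size. Counting indices and locating the next cell or header use the standard next and until formulas. What remains is to compare an index with the one at a unique later position $\mu$, which is a mark or the refutation. With the appropriate offsets and tracks, this is expressed by

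$$\mathbf F\mu\wedge\bigwedge_{j<n}\bigl(\mathbf X^j1\leftrightarrow\mathbf F(\mu\wedge\mathbf X^j1)\bigr).$$

*If the machine accepts,* controller writes an accepting computation. She copies each universal configuration until she sees environment's bit. No address claim stands. A symbol claim that exhibits a contradiction must mark different addresses, and she refutes it after seeing the marks. So she wins surely under every lag.

*If the machine rejects,* take a lag at least the length of two encoded configurations with their headers. Environment chooses his bits so that the computation determined by the headers rejects, and he places no marks. Every play satisfying (F) and (U) then contains a first cell that differs from the correct encoding of this computation.

Suppose controller wins almost surely. Then one of the countably many histories ending with such a cell is possible. By (F), this cell is not the first of its configuration. If its address is wrong, an address claim exposes it. Otherwise, by (F), it is an inner cell of a configuration after the first, and a symbol claim with equal addresses exposes it. That claim cannot be refuted. By Remark 1, the history remains possible when the marks are added. Controller loses all its continuations, a contradiction.

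*Decisive lags.* Use a deterministic machine that counts in binary between the end markers and accepts after at least $2^{s-2}$ steps. Forbid $\mathsf{wait}$, and require the word to end at the first accepting configuration. Together with her first $\#$, controller must repeat environment's bit from round $0$.

Let $T\ge2^{s-2}$ be the length of the correct word before $\#$. She wins surely under lag $T-1$. Under lag $T$, any deviation from the correct word that has positive probability either violates the format or can be exposed as above. If she writes the correct word, Remark 1 allows environment to change his initial bit. So she does not win almost surely under lag $T$. ∎

## 5 Limits of the Correspondence: Vanishing Probabilities

Probabilities that tend to zero are known to help in concurrent parity games [9]. In plain games they can encode counters. Hence tameness cannot be dropped from Theorems 1 and 3.

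**Theorem 5.** *For plain games with colors $1,2,3$ and arbitrary strategies, almost sure winning under every lag is undecidable. Moreover, no computable function of the game bounds the least decisive lag.*

*Proof.* We reduce from the halting problem for two-counter machines started with empty counters [16]. A *label* is an instruction together with a claimed outcome of its zero test, if it has one. We assume that the first instruction does not halt.

*Inequalities.* Let $\iota_0\cdots\iota_T$ be a sequence of labels that follows the control flow from the first instruction to the halting one. Give each position four nonnegative variables $u,w,c_1,c_2$. For $j<T$, impose the following system, in which primes refer to position $j+1$ and $s_i\in\{-1,0,1\}$ is the effect of $\iota_j$ on counter $i$:

$$2w'<w,\qquad |u'-u|<w,\qquad |c_i'-c_i-s_iu|<w\quad(i=1,2).$$

Add $2c_i<u$ if $\iota_j$ claims that counter $i$ is zero, and $u<2c_i$ if it claims the opposite. For $j=0$, add $c_1<w$, $c_2<w$, and $20w<u$.

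These inequalities are solvable exactly if the labels form the halting run. For that run, take $u_j=1$, $w_j=3^{-j}/21$, and the true counter values.

Conversely, any solution has $w_j\le2^{-j}w_0$ and $u_j>18w_0$. Fix a counter $i$, and let $n_j$ be the sum of the first $j$ effects on it. Since $|n_j|\le j$, step $j$ changes $c_{i,j}-n_ju_j$ by less than $(j+2)w_j$. Therefore

$$|c_{i,j}-n_ju_j|<w_0+\sum_{t\ge0}(t+2)2^{-t}w_0=7w_0<u_j/2.$$

So a claim of zero implies $n_j=0$, and the opposite claim implies $n_j>0$.

Rewrite the system as inequalities $\sum_x\alpha_xx<\sum_x\beta_xx$ with integer coefficients between $0$ and $20$. Every variable occurs on some left-hand side.

*The game.* Controller plays *episodes*, each listing a sequence of labels as above. An illegal label leads to a sink of color $1$. Each label is followed by $80$ rounds in which she plays bits, called *coins*, with $20$ coins for each variable.

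Once per episode, in the round of a non-halting label, environment may start a *test*. He selects an inequality of that label's system. For each variable $x$, he selects $\alpha_x$ of its coins for the left side and $\beta_x$ for the right side. The test is *good* if all left coins show $1$, and *bad* if all right coins do. It may be both.

An episode ends with color $3$ if its test is bad. Otherwise, it ends with color $2$ if its test is good or if it has no test. All other states have color $1$.

*If the machine halts,* fix a lag $k$ and scale a solution so that every inequality has slack at least $1$. Controller always lists the halting run. In each episode, let $j-1$ be the number of good tests she has seen at its start. She plays each coin of a variable with value $x$ as $1$ with probability $2^{-jx}$. Every test then satisfies

$$\Pr[\text{bad}]\le2^{-j}\Pr[\text{good}],\qquad \Pr[\text{good}]\ge2^{-jC}$$

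for a constant $C$. At most $k+1$ good tests occur with the same $j$. So the expected number of bad tests is at most $(k+1)\sum_j2^{-j}<\infty$. If only finitely many tests are good, then $j$ stabilizes, and almost surely there are only finitely many tests. Thus controller wins almost surely.

*If the machine does not halt,* let $k\ge161$. In the round of a label, the history already determines the distributions of controller's next $161$ actions. These actions are independent because the game is plain. Environment starts the first test of each episode for which $\Pr[\text{bad}]\ge\Pr[\text{good}]$.

Suppose a completed episode offers no such test. Assign to each variable the mean of $-\log\Pr[\text{coin}=1]$ over its coins. These values are finite, since every coin belongs to the left side of some test, and each test has $\Pr[\text{good}]>0$. Taking logarithms and averaging over the tests of each inequality shows that the values solve the system. So the episode lists the halting run.

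As there is no halting run, every completed episode has a test. By Lévy's conditional Borel–Cantelli lemma [18, Theorem 12.15], infinitely many good tests almost surely entail infinitely many bad ones. Controller therefore loses almost surely. This proves undecidability.

*Decisive lags.* Let environment also pick a bit in the first round of each episode. Controller must repeat it in an extra final round, or else she enters the losing sink. Suppose the machine halts after $T$ steps. Her strategy above, extended by this repetition, wins under lag $81T$.

Under lag $81(T+1)$, let environment choose tests as above. If an episode without a test reaches its final round with positive probability, then it lists the halting run. By Remark 1, environment can then change the bit unnoticed. Otherwise, she loses almost surely as before. So every decisive lag exceeds $T$, and a computable bound would decide the halting problem. ∎

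## 6 Conclusion

The interreducibility of games under delayed control and delay games extends to almost sure winning, provided Player $I$ announces supports and certificates in place of actions. For winning under every delay, the complexity classes and the orders of the decisive delays found in [10, 11] remain the same. This holds for arbitrary strategies when the colors lie in $\{0,1,2\}$, and for bounded strategies under all parity and LTL conditions. For colors $1,2,3$ and arbitrary strategies, no effective translation of plain games into $\omega$-regular delay games preserves winning under every delay.

Two questions remain open here. Our translations preserve the delay only approximately, and we do not know whether a polynomial translation that is independent of the delay can preserve it exactly. Also, Theorem 5 uses the independence of consecutive random choices, so it does not settle general parity games with recall and unbounded strategies.
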